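# Tight Complexity Bounds for Reactive Synthesis of DECLARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reactive synthesis for DECLARE asks for a controller that meets a guarantee whenever its environment meets an assumption, both given as conjunctions of temporal patterns over finite traces. Geatti, Montali and Rivkin solved this problem in singly exponential time and asked whether their algorithm is optimal. We determine the complexity of the problem in their turn-based setting. First, we solve specifications with $n$ actions and $m$ patterns in time $2^{O(n\log(2+m/n))}$, which lowers the worst case from $2^{O(n^2)}$ to $2^{O(n\log n)}$. Second, we prove that realizability is EXPTIME-complete and that our exponent is optimal up to a constant factor, from linearly to quadratically many patterns. This holds for both running time and controller memory, and uses no unproved hypothesis. Third, we show that the complexity falls to $2^{\Theta(n)}$ without the alternating templates, and to PSPACE-complete if response and succession are also removed. As a by-product, DECLARE satisfiability is PSPACE-complete.

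## 1 Introduction

Linear Temporal Logic [15] is a standard language for describing reactive systems. Its synthesis problem [16] is a game in which Controller must satisfy a formula against every behavior of Environment. When executions are finite, the natural logic is LTLf [4], for which synthesis is 2EXPTIME-complete [5].

Business process management uses a much smaller language. A model in DECLARE [14] is a conjunction of *patterns*, each obtained by applying a fixed template to one or two actions. Geatti, Montali and Rivkin [7] introduced assume-guarantee synthesis for DECLARE and developed it in [8,9]. By translating patterns into pure-past formulas, they obtained an algorithm that is exponential in the size of the specification. Since $n$ actions can carry $\Theta(n^2)$ patterns, their bound is $2^{O(n^2)}$ in terms of actions.

The optimality of this algorithm is posed as a question in [7], and to our knowledge EXPTIME membership [7,9] is still the best known result. Pure-past realizability is EXPTIME-complete [2], but its hardness does not transfer to DECLARE, which has neither nesting nor disjunction of patterns. The closest lower bounds we know are by Fionda and Guzzo [6]: DECLARE satisfiability is NP-hard, and satisfying traces may have to be exponentially long.

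*We settle the worst-case complexity of DECLARE synthesis up to a constant factor in the exponent.* We use the definitions of [7]: eighteen templates, single actions as arguments, and strictly alternating turns. There are three contributions.

First, we give a faster algorithm (Theorem 1). It takes time $2^{O(n\log(2+a/n))}$, where $a$ counts the pairs of actions linked by an alternating pattern (alt-response, alt-precedence or alt-succession). For $m$ patterns, this exponent is both $O(n+m)$ and $O(n\log n)$.

Second, we prove matching lower bounds (Theorems 2 and 3). Realizability is EXPTIME-complete. On specifications with at most $n$ actions and $n\,d(n)$ patterns, its deterministic time complexity is
$$2^{\Theta(n\log d(n))}$$
for every function $2\le d(n)\le n$ that meets a mild regularity condition. The worst-case number of controller states has the same order. So the bound of [7] is optimal for sparse specifications, while for dense ones the right exponent is $n\log n$. The same reduction shows that satisfiability is PSPACE-complete (Corollary 1).

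Third, we identify the templates responsible for this cost (Theorem 4). Without alternating patterns, the complexity is $2^{\Theta(n)}$. If response and succession are excluded as well, the problem is PSPACE-complete.

Several tools are borrowed. Tracking the order of last occurrences is the idea behind latest appearance records [10], and keeping one pending bit per action is familiar from DCR graphs [12]. Our one-bit flags are essentially the self-closing doors of Ani et al. [1]. Deriving unconditional time bounds from alternating machines follows Stockmeyer and Chandra [18]. The main new ingredient is a memory, built from alt-precedence patterns, that holds $\Theta(\log d)$ rewritable bits per action.

Section 2 fixes the definitions and Section 3 gives the algorithm. Section 4 shows how to encode games in DECLARE, and Section 5 uses this for the lower bounds. Section 6 treats restricted sets of templates, and Section 7 concludes.

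## 2 Background

### 2.1 The DECLARE Language

A *trace* is a nonempty finite word over a set $\Sigma$ of actions, so exactly one action holds at each position. We use the standard semantics of LTLf [4], with strong next $\mathsf X$, weak next $\widetilde{\mathsf X}$ and weak until $\mathsf W$. Logarithms are in base 2.

The first two columns of Table 1 define fifteen templates. The other three, succession, alt-succession and chain-succession, are the conjunctions of the corresponding response and precedence templates. A *model* is a set of patterns, read as their conjunction.

For a possibly empty word we use the following notation.

- $\#p$ is the number of occurrences of $p$, capped at 2.
- $\mathit{last}$ is the last action, or $\bot$ if the word is empty.
- For $p\ne q$, we write $p\succ q$ if $p$ occurs and no $q$ occurs after the last $p$.

**Table 1.** The DECLARE patterns. The last two columns are justified in Lemma 1.

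| Pattern | LTLf formula | Forbidden next action | Final condition |
|---|---|---|---|
| existence$(p)$ | $\mathsf Fp$ | | $\#p\ge1$ |
| absence2$(p)$ | $\neg\mathsf F(p\wedge\mathsf{XF}p)$ | | $\#p\le1$ |
| choice, exc-choice, resp-existence, coexistence, not-coexistence | $\mathsf Fp\vee\mathsf Fq$, $\ \mathsf Fp\oplus\mathsf Fq$, $\ \mathsf Fp\to\mathsf Fq$, $\ \mathsf Fp\leftrightarrow\mathsf Fq$, $\ \neg(\mathsf Fp\wedge\mathsf Fq)$ | | the same combination of $\#p\ge1$ and $\#q\ge1$ |
| response$(p,q)$ | $\mathsf G(p\to\mathsf Fq)$ | | not $p\succ q$ |
| precedence$(p,q)$ | $\neg q\,\mathsf W\,p$ | $q$, if $\#p=0$ | |
| alt-response$(p,q)$ | $\mathsf G(p\to\mathsf X(\neg p\,\mathsf U\,q))$ | $p$, if $p\succ q$ | not $p\succ q$ |
| alt-precedence$(p,q)$ | $(\neg q\,\mathsf W\,p)\wedge\mathsf G(q\to\widetilde{\mathsf X}(\neg q\,\mathsf W\,p))$ | $q$, unless $p\succ q$ | |
| chain-response$(p,q)$ | $\mathsf G(p\to\mathsf Xq)$ | all but $q$, if $\mathit{last}=p$ | $\mathit{last}\ne p$ |
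| chain-precedence$(p,q)$ | $\mathsf G(\mathsf Xq\to p)$ | $q$, if $\mathit{last}\notin\{p,\bot\}$ | |
| neg-succession$(p,q)$ | $\mathsf G(p\to\neg\mathsf Fq)$ | $q$, if $\#p\ge1$ | |
| neg-chain-succession$(p,q)$ | $\mathsf G(p\to\widetilde{\mathsf X}\neg q)\wedge\mathsf G(q\to\widetilde{\mathsf X}\neg p)$ | $q$, if $\mathit{last}=p$; $\ p$, if $\mathit{last}=q$ | |

### 2.2 Realizability and Reactive Synthesis

Let $\Sigma$ be partitioned into nonempty sets $\mathcal U$ and $\mathcal C$, the actions of Environment and of Controller. A *play* is an infinite word in $(\mathcal U\mathcal C)^\omega$. A *strategy* is a function $\mathcal U^+\to\mathcal C$ that gives Controller's next action from Environment's actions so far.

**Definition 1 (Realizability [7]).** A *specification* is a pair $(\phi_E,\phi_C)$ of models, called the assumption and the guarantee. It is *realizable* if there is a strategy such that every play consistent with it has a nonempty finite prefix satisfying $\phi_E\to\phi_C$. *Synthesis* asks for such a winning strategy, which we represent as a Mealy machine.

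Throughout, $m$ is the number of patterns, and $a$ is the number of unordered pairs of distinct actions that are the arguments of some alternating pattern. With $n$ actions we have $m=O(n^2)$ and $a\le\min\{m,\binom n2\}$.

### 2.3 Alternating Machines

Our alternating machines have one tape, which initially holds the input, and never leave the cells allotted to them. They start in state $s_0$ on the first cell. There is one accepting state $s_{\rm acc}$, and every other state is existential or universal.

A transition $(s,v,s',v',\mu)$ reads $v$ in state $s$, writes $v'$, enters $s'$ and moves the head by $\mu\in\{-1,0,1\}$. Every pair $(s,v)$ with $s\neq s_{\rm acc}$ has a transition, so rejection is by looping. The machine *accepts* if the player who chooses in existential states can force a visit to $s_{\rm acc}$. A deterministic machine has only existential states besides $s_{\rm acc}$, and one transition per pair.

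**Proposition 1 ([3,11]).**

1. Alternating polynomial time equals PSPACE, and alternating polynomial space equals EXPTIME.
2. Some language $L^*$ is accepted by an alternating machine with $O(N)$ cells on inputs of length $N$, but is not decided by any deterministic Turing machine in time $O(2^N)$.

The second item combines $\mathrm{ASPACE}(O(N))=\mathrm{DTIME}(2^{O(N)})$ from [3] with the time hierarchy theorem [11].

## 3 Faster Reactive Synthesis for DECLARE

The automata of different patterns are far from independent. We exploit this by describing all of them with a few shared quantities.

### 3.1 Small automata for specifications

**Lemma 1.** *A trace satisfies a pattern of Table 1 with distinct arguments iff none of its actions is forbidden by the prefix before it, and the whole trace meets the final condition.*

*Proof.* The pattern response$(p,q)$ fails iff $p$ occurs and its last occurrence has no later $q$.

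The pattern alt-response$(p,q)$ asks that each $p$ be followed by a $q$ before any further $p$. It therefore fails iff $p\succ q$ holds when another $p$ arrives or when the trace ends.

The pattern alt-precedence$(p,q)$ asks for a $p$ before the first $q$ and between any two consecutive occurrences of $q$. That is, $p\succ q$ must hold just before each $q$.

The other rows restate their formulas directly. ∎

Equal arguments cause no difficulty. For $p=q$, the patterns response, precedence and alt-precedence always hold, and alt-response and neg-succession amount to the final condition $\#p=0$. The other rows remain correct.

**Lemma 2.** *For a specification with $n$ actions, the traces satisfying $\phi_E\to\phi_C$ are recognized by a deterministic automaton with at most*
$$8(n+1)\,12^n\,(1+2a/n)^n$$
*reachable states. States have polynomial-size descriptions and record whose turn it is. Transitions and acceptance are computable in polynomial time.*

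*Proof.* Split succession, alt-succession and chain-succession patterns into their two halves, and treat equal arguments as above. The state reached by a word consists of:

1. the parity of its length, and $\mathit{last}$;
2. $\#p$ for every action $p$;
3. for each of the two models and each action $q$, a bit saying whether $p\succ q$ for some pattern response$(p,q)$ of that model;
4. for each of the two models, a bit saying whether an action forbidden by one of its patterns has occurred;
5. the truth value of $p\succ q$ for each alternating pattern with arguments $(p,q)$.

On reading an action $g$, the relation $p\succ q$ becomes true if $g=p$, becomes false if $g=q$, and is otherwise unchanged. Likewise, the bit for $q$ in item 3 becomes false if $g=q$, becomes true if response$(g,q)$ is in the model, and is otherwise unchanged. Items 1, 2 and 5 determine whether $g$ is forbidden. So the state can be updated in polynomial time. By Lemma 1, it determines the truth of $\phi_E$ and of $\phi_C$. The initial state is not accepting.

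Items 1–4 take at most $2(n+1)\cdot3^n\cdot4^n\cdot4$ values. For item 5, let $H$ be the graph on $\Sigma$ whose $a$ edges are the pairs linked by alternating patterns. Order the actions by their last occurrence, placing those that do not occur first, in a fixed order. Direct each edge of $H$ from its later to its earlier endpoint. This orientation is acyclic. It determines item 5 together with item 2, because $p\succ q$ holds iff $\#p\ge1$ and the edge points from $p$ to $q$.

We finish with a classical bound on acyclic orientations (see, e.g., [13]). Suppose two distinct orientations have the same out-degrees. The edges on which they differ, directed as in the first, form a nonempty digraph with equal in-degree and out-degree at each vertex. Such a digraph contains a cycle. Hence an acyclic orientation is determined by its out-degrees, and by the AM–GM inequality there are at most
$$\prod_{p\in\Sigma}(1+\deg_H p)\le(1+2a/n)^n$$
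of them. ∎

### 3.2 The synthesis algorithm

**Theorem 1.** *For specifications with $n$ actions, realizability can be decided, and a winning Mealy machine computed if one exists, in time $2^{O(n\log(2+a/n))}$. In particular, time $2^{O(n\log n)}$ always suffices.*

*Proof.* Generate the reachable part of the automaton of Lemma 2, using only actions of the player whose turn it is. The specification is realizable iff Controller can force a visit to an accepting state. The usual attractor computation decides this in time polynomial in the number of states. It also returns a positional strategy, which together with the automaton forms a Mealy machine. ∎

## 4 Encoding Games in DECLARE

The lower bounds need an encoding that uses few actions and few patterns. We build it in two stages.

### 4.1 Control graphs

**Definition 2 (Control graph).** A *control graph* consists of a start action $u_0\in\mathcal U$, a surjection $\pi:\mathcal U\to\mathcal C$, and a nonempty set $\mathrm{ans}(u)\subseteq\mathcal C$ of *answers* for each $u\in\mathcal U$. We require $\pi(u)\in\mathrm{ans}(u)$ whenever $u$ has more than one answer.

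A prefix of a play is *compliant* if it starts with $u_0$ and every later $u\in\mathcal U$ comes directly after $\pi(u)$. It is *obedient* if every Controller action is an answer to the preceding action. Since $\pi$ is onto, Environment can remain compliant whatever Controller does.

A control graph defines two models. The model $\alpha$ contains

- chain-precedence$(\pi(u),u)$ for all $u\in\mathcal U$;
- precedence$(\pi(u),u)$ for all $u\ne u_0$.

The model $\gamma$ contains

- chain-response$(u,c)$ whenever $\mathrm{ans}(u)=\{c\}$;
- neg-chain-succession$(u,c)$ whenever $u$ has several answers and $c\in\mathcal C\setminus\mathrm{ans}(u)$.

**Lemma 3.** *Let $\mathit{win}\in\mathcal C$, and let $S$ be a set of precedence and alt-precedence patterns. The specification $(\alpha,\ \gamma\wedge S\wedge\mathrm{existence}(\mathit{win}))$ is realizable iff Controller can force, against a compliant Environment, an obedient prefix that ends in $\mathit{win}$ and satisfies $S$.*

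*Proof.* A prefix of a play satisfies $\alpha$ iff it is compliant. So Environment loses as soon as it stops being compliant, and in the remaining plays Controller must satisfy the guarantee.

A compliant prefix satisfying $\gamma$ is obedient. Obedience and $S$ are inherited by shorter prefixes, so a prefix satisfying the guarantee can be cut at its first $\mathit{win}$.

Conversely, take a compliant and obedient prefix ending in a Controller action. It satisfies the chain-response patterns. For a pattern neg-chain-succession$(u,c)$, obedience excludes the factor $uc$. Compliance excludes $cu$, since $\pi(u)\in\mathrm{ans}(u)$ gives $c\ne\pi(u)$. Hence the prefix satisfies $\gamma$. ∎

### 4.2 Rule games

In a control graph, each action occupies a single place. The next model lets us use one action in many places.

**Definition 3 (Rule game).** A *rule game* $G$ consists of an alphabet $A$ containing $\mathit{win}$, a set $R$ of ordered pairs of distinct letters, an initial word $w_0\in A^+$, and a finite set of *rules*. A rule is a finite nonempty subset of $A^+$. A word is *legal* if it satisfies alt-precedence$(p,q)$ for all $(p,q)\in R$.

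Starting from $w_0$, Controller repeatedly picks a rule, and Environment appends one of its words. Controller wins if the resulting word has a legal prefix ending in $\mathit{win}$.

The size $\|G\|$ is $|A|$ plus the total length of $w_0$ and of the words in all rules. It does not count $R$.

**Lemma 4.** *From a rule game $G$ one can compute in polynomial time a specification with $O(\|G\|)$ actions and $O(\|G\|+|R|)$ patterns that is realizable iff Controller wins $G$.*

*Proof.* Let $w$ range over $w_0$ and the words of the rules, treating different copies of a word as distinct. Write $w[k]$ for the $k$-th letter of $w$.

Controller's actions are the letters of $A$, two actions $\mathit{next}$ and $\mathit{back}$, an action $c_\rho$ for each rule $\rho$, and actions $r_{w,k}$ for $0\le k\le|w|$.

Environment has an action $e_w$ for each $w$. We set $\pi(e_w)=c_\rho$ if $w$ belongs to the rule $\rho$. The start action is $e_{w_0}$, with $\pi(e_{w_0})=\mathit{win}$. For every Controller action $c$ other than $\mathit{win}$ and the $c_\rho$, Environment also has an action $\mathrm{echo}(c)$, with $\pi(\mathrm{echo}(c))=c$. The answers are as follows.

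| $u$ | $\mathrm{ans}(u)$ |
|---|---|
| $e_w$ | $r_{w,0}$ |
| $\mathrm{echo}(r_{w,k-1})$, for $1\le k\le\lvert w\rvert$ | $w[k]$ |
| $\mathrm{echo}(r_{w,\lvert w\rvert})$ | $\mathit{next}$ |
| $\mathrm{echo}(g)$, for $g\in A\setminus\{\mathit{win}\}$ | $\mathit{back}$ |
| $\mathrm{echo}(\mathit{back})$ | $\mathit{back}$ and all $r_{w,k}$ with $k\ge1$ |
| $\mathrm{echo}(\mathit{next})$ | $\mathit{next}$ and all $c_\rho$ |

This is a control graph. Let $S$ contain alt-precedence$(r_{w,k-1},r_{w,k})$ for all $w$ and $k\ge1$, and alt-precedence$(p,q)$ for all $(p,q)\in R$. Take the specification of Lemma 3. At most two actions have several answers, so the size bounds hold.

Consider a compliant and obedient play that respects $S$, up to its first $\mathit{win}$. We claim that, with the forced echoes omitted, each $e_w$ is followed by
$$r_{w,0}\ \ w[1]\ \mathit{back}^+\ r_{w,1}\ \ w[2]\ \mathit{back}^+\ r_{w,2}\ \cdots\ r_{w,|w|}\ \mathit{next}^+\ c_\rho$$
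for some rule $\rho$, unless the sequence is cut short by $\mathit{win}$ or by an infinite repetition of $\mathit{back}$ or $\mathit{next}$.

Only the exit from $\mathit{back}$ needs an argument. For $k\ge1$, call $r_{w,k}$ *open* if $r_{w,k-1}\succ r_{w,k}$. By $S$, it may be played only when open. Inductively, no action is open when $e_w$ is played. Then $r_{w,0}$ opens $r_{w,1}$, and each $r_{w,k}$ closes itself and opens $r_{w,k+1}$ if that action exists. So $r_{w,k}$ is the only open action after $w[k]$, and none is open after $r_{w,|w|}$. This proves the claim.

Repeating $\mathit{back}$ or $\mathit{next}$ only delays Controller. Apart from such repetitions, Controller chooses exactly the rules, and after $c_\rho$ Environment chooses exactly a word of $\rho$. The projection of the play onto $A$ is the word built in $G$. It is legal iff the play respects the patterns coming from $R$. Lemma 3 now gives the result. ∎

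## 5 Lower Bounds for DECLARE Synthesis

### 5.1 Storing a tape in the order of actions

A *flag* $f$ is a pair of letters $f^+,f^-$ with $(f^+,f^-)\in R$. It is *up* if $f^+\succ f^-$. Thus $f^+$ raises the flag, while $f^-$ is legal only when the flag is up, and lowers it.

Flags hold one bit per two letters. To store more, we use a clock shared by all tape cells, and encode the content of a cell by *when* its letters occur.

**Example 1.** Let $y_1,y_2,y_3$ occur cyclically, and let $R$ contain $(y_j,x)$ and $(z,y_j)$ for all $j$. Consider
$$\cdots\ y_1\,y_2\ xz\ y_3\ \ y_1\,y_2\ xz\ y_3\ \cdots$$
Moving the second $xz$ one tick earlier leaves no $y_2$ between the two occurrences of $x$. Moving it one tick later leaves no $z$ between the two occurrences of $y_3$. As long as $x$ and $z$ occur together, they therefore remember the value 2. Playing $z$ alone allows the value to change.

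**Lemma 5.** *Given an alternating machine with $D$ tape symbols and $T\ge1$ transitions, and an initial tape of $\ell$ cells, one can compute in polynomial time a rule game $G$ with*
$$\|G\|=O(\ell+TD),\qquad |R|=O((\ell+T)D),$$
*which Controller wins iff the machine accepts. If the machine is deterministic, then every rule is a singleton, and Controller needs at least one rule per machine step to win.*

*Proof.* Let the tape symbols be $1,\dots,D$, and put $K=D+1$.

**Letters.** Besides $\mathit{win}$, there are *ticks* $y_1,\dots,y_K$ and two letters $x_i,z_i$ for each cell $i$. The set $R$ contains $(y_j,x_i)$ and $(z_i,y_j)$ for all $i$ and $j$.

The *script* of a transition $\tau=(s,v,s',v',\mu)$ is the following list of $J=3K+5$ instructions:
$$\begin{array}{l}
y_1\cdots y_v\ \ \mathit{stamp}\ \ y_{v+1}\cdots y_K\ \ \mathit{hold}\\
y_1\cdots y_K\ \ \mathit{hold}\\
y_1\cdots y_{v'}\ \ \mathit{stamp}\ \ y_{v'+1}\cdots y_K\ \ \mathit{move}_\mu .
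\end{array}$$

The remaining letters and pairs of $R$ come from three groups of flags:

- $\mathit{head}_i$ for each cell $i$;
- the machine states, and the script positions $(\tau,k)$ for $1\le k\le J+1$;
- $\mathit{ready}$, $\mathit{stamp}$, $\mathit{hold}$ and the three flags $\mathit{move}_\mu$.

**Rules.** Each word below is a rule by itself, except where stated.

1. *Start.* For each $\tau=(s,v,s',v',\mu)$, the word $s^-(\tau,1)^+$. If $s$ is universal, the words with the same pair $(s,v)$ form one rule.
2. *Advance.* For each $\tau$ and $k\le J$, the word $\mathit{ready}^-(\tau,k)^-(\tau,k+1)^+$ followed by a suffix that depends on the $k$-th instruction $\iota$. The suffix is $\iota\,\mathit{ready}^+$ if $\iota$ is a tick, and $\iota^+$ otherwise.
3. *Serve.* For each cell $i$, the words
$$\begin{array}{l}
\mathit{stamp}^-\,\mathit{head}_i^-\,\mathit{head}_i^+\ x_iz_i\ \mathit{ready}^+,\\
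\mathit{hold}^-\,\mathit{head}_i^-\,\mathit{head}_i^+\ z_i\ \mathit{ready}^+,\\
\mathit{move}_\mu^-\,\mathit{head}_i^-\,\mathit{head}_{i+\mu}^+\ \mathit{ready}^+\qquad(1\le i+\mu\le\ell).
\end{array}$$
4. *Finish.* For each $\tau$ entering $s'$, the word $\mathit{ready}^-(\tau,J+1)^-(s')^+\mathit{ready}^+$.
5. *Refresh.* For each cell $i$, the word $x_iz_i$.
6. *Accept.* The word $s_{\rm acc}^-\,\mathit{win}$.

Let $Z=z_1\cdots z_\ell$, and let $V_j$ be the concatenation of the words $x_iz_i$ over the cells that initially contain $j$. The initial word is
$$w_0=Z\ y_1\cdots y_K\ Z\ y_1V_1\,y_2V_2\cdots y_DV_D\,y_K\ \mathit{head}_1^+\,s_0^+\,\mathit{ready}^+ .$$
It is legal. The size bounds follow by counting, since there are at most $T+1$ states.

**Control flow.** Between rules of a legal play, and until Accept is used, exactly one flag of each group is up. Apart from refreshes, which Controller may attempt at any time, the flags therefore divide the play into *steps*.

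A step begins with a Start word for a transition $\tau$ leaving the current state. It executes the script of $\tau$ in order, and it ends with Finish. If the head is at cell $h$, then $\mathit{stamp}$ emits $x_hz_h$ and $\mathit{hold}$ emits $z_h$. We count refreshes made between two steps as part of the later one.

**Timing.** The *time* of an occurrence of $x_i$ or $z_i$ is the number of ticks before it. Ticks occur in cyclic order. So, for extensions of $w_0$, the pairs $(y_j,x_i)$ and $(z_i,y_j)$ say exactly the following.

- **(X)** The times of consecutive occurrences of $x_i$ differ by at least $K$.
- **(Z)** If $z_i$ occurs at time $t$ and tick number $t+K+1$ occurs, then the next $z_i$ has time at most $t+K$.

For (X), a factor contains every tick letter iff it contains at least $K$ ticks. For (Z), consecutive occurrences of the same tick letter are exactly $K$ ticks apart.

Say that a word *stores* $b\in\{1,\dots,D\}^\ell$ if its number $\theta$ of ticks is a multiple of $K$ and, for every $i$, the last $x_i$ and the last $z_i$ both have time $\theta-K+b_i$. The word $w_0$ stores the initial tape.

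**Claim.** *Suppose that a step begins after a legal word storing $b$, with the head at $h$, and uses $\tau=(s,v,s',v',\mu)$. The step can be carried out legally iff $v=b_h$. Every legal way of doing so stores $b$ with $b_h$ replaced by $v'$.*

Shift time so that the step runs from $0$ to $3K$. The last $x_i$ and $z_i$ before the step have time $b_i-K$. Assume first that the step is legal.

For $i\ne h$, the letters $x_i$ and $z_i$ occur only together, in refreshes. By (X) and (Z), they occur exactly at times $b_i$, $K+b_i$ and $2K+b_i$. The last of these is enforced within the step, because $b_i<K$ implies that tick $2K+b_i+1$ occurs. So cell $i$ keeps its value.

For cell $h$, condition (Z) forces a new $z_h$ at a time at most $b_h<K$. The first $\mathit{hold}$ has time $K$, so this $z_h$ comes with an $x_h$. By (X), its time is exactly $b_h$, and no other $x_h$ has a time in $[0,K]$. The first $\mathit{stamp}$ emits $x_h$ at time $v$, so $v=b_h$.

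The second $\mathit{stamp}$ emits $x_hz_h$ at time $2K+v'$. Fewer than $K$ ticks remain, so (X) excludes a later refresh of $h$. No $\mathit{hold}$ remains either. Thus cell $h$ now stores $v'$.

Conversely, let $v=b_h$. Controller refreshes each $i\neq h$ at the three times above, and never refreshes $h$. Then $x_h$ has times $b_h-K,\ b_h,\ 2K+v'$, with gaps of at least $K$. The letter $z_h$ has times $b_h-K,\ b_h,\ K,\ 2K,\ 2K+v'$, with gaps of at most $K$ and fewer than $K$ ticks after the last. So (X) and (Z) hold for all cells, which proves the claim.

By the claim, legally completed steps are exactly steps of the machine. If Controller picks a Start rule for a wrong symbol, the step cannot be finished legally and Controller loses. Among the transitions for the correct symbol, Controller chooses in existential states and Environment in universal ones. Accept is legal exactly when $s_{\rm acc}$ has been reached. The lemma follows. ∎

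### 5.2 Time and memory lower bounds

We now pack several cells of a fixed machine into each cell of Lemma 5.

**Lemma 6.** *Let $M$ be an alternating machine that uses $O(N)$ cells on inputs of length $N$. There are constants $B$ and $n_0\ge2$ with the following property. Given integers $n\ge n_0$ and $2\le d\le n$, and an input of length $N\le(n\log d)/B$, one can compute in time polynomial in $n$ a specification with at most $n$ actions and at most $nd$ patterns that is realizable iff $M$ accepts the input.*

*Proof.* Merge every $k$ consecutive cells into one, and keep the head's offset within a merged cell in the state. If $M$ has $D_0$ symbols, the new machine has $D=D_0^k$ symbols, $T=O(kD)$ transitions and $\ell=O(N/k+1)$ cells. It simulates $M$ step by step.

By Lemmas 4 and 5, there is an integer $\kappa\ge1$, depending only on $M$, such that the resulting specification has at most
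$$\Lambda=\kappa\,(N/k+2^{\kappa k})$$
actions and at most $2^{\kappa k}\Lambda$ patterns.

Choose $k=\max\{1,\lfloor(\log d)/(2\kappa)\rfloor\}$. Then $k\ge(\log d)/(4\kappa)$ and $2^{\kappa k}\le2^\kappa\sqrt d$. With $B=8\kappa^22^\kappa$ and $n$ large enough,
$$\Lambda\le\frac{4\kappa^2n}{B}+\kappa2^\kappa\sqrt n\le\frac n{2^\kappa}.$$
So there are at most $n$ actions and at most $n\sqrt d\le nd$ patterns. All objects constructed have size polynomial in $n$. ∎

Call an integer function $d$ on $n\ge2$ a *density* if it is computable in time polynomial in $n$ and satisfies $2\le d(n)\le n$ and $d(n+1)\le2d(n)$. Examples are $2$, $\lceil\sqrt n\rceil$ and $n$.

**Theorem 2.** *DECLARE realizability is EXPTIME-complete. Moreover, there is $\varepsilon>0$ such that, for every density $d$, no deterministic Turing machine decides realizability in time $O(2^{\varepsilon n\log d(n)})$ on all specifications with at most $n$ actions and at most $n\,d(n)$ patterns.*

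*Proof.* Membership in EXPTIME is due to [7], and also follows from Theorem 1. For hardness, apply Lemmas 5 and 4 to an alternating polynomial-space machine.

For the second statement, apply Lemma 6 to the machine for $L^*$ in Proposition 1, and set $\varepsilon=1/(4B)$. Given an input of length $N$, find the least $n\ge n_0$ with $n\log d(n)\ge BN$. Since $n=O(N)$, finding $n$ and building the specification take time polynomial in $N$. For large $N$ we have $n>n_0$, and minimality gives
$$n\log d(n)\le2(n-1)\bigl(1+\log d(n-1)\bigr)\le4(n-1)\log d(n-1)<4BN.$$
A machine as in the statement would therefore decide $L^*$ in time $O(2^N)$, a contradiction. ∎

The function $x\mapsto x\log(2+a/x)$ is increasing, so Theorem 1 solves the same specifications in time $2^{O(n\log d(n))}$. The bounds thus match at every density. Taking $d=2$ excludes time $2^{o(n+m)}$, and taking $d(n)=n$ excludes time $2^{o(n\log n)}$.

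**Theorem 3.** *There is $\varepsilon>0$ such that, for all large $n$ and all integers $2\le d\le n$, some realizable specification with at most $n$ actions and at most $nd$ patterns has no winning Mealy machine with fewer than $2^{\varepsilon n\log d}$ states.*

*Proof.* Let $M$ be a deterministic linear-space machine that, on inputs of length $N$, runs through all values of an $N$-bit counter and then accepts. Apply Lemma 6 with $N=\lfloor(n\log d)/B\rfloor$. The specification is realizable. Against a compliant Environment, a winning strategy first plays $\mathit{win}$ after at least $2^N$ rounds.

All rules are singletons, so the map $\pi$ of Lemma 4 is a bijection. The next compliant action of Environment is therefore determined by Controller's last action.

Consider a winning Mealy machine with $t$ states in this play. The pair of its state and last output after one round determines the pair after the next round. Hence every action it ever outputs appears within the first $tn$ rounds. So $t\ge2^N/n$, which is at least $2^{(n\log d)/(2B)}$ for large $n$. ∎

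### 5.3 Satisfiability

**Corollary 1.** *Deciding whether a DECLARE model is satisfied by some trace is PSPACE-complete.*

*Proof.* For membership, guess a trace one action at a time, maintain the state described in Lemma 2, and apply Savitch's theorem [17].

For hardness, apply Lemmas 5 and 4 to a deterministic polynomial-space machine, so that $\pi$ is a bijection. Take the union of the assumption and the guarantee. Add precedence$(u_0,c)$ for all $c\in\mathcal C$, and chain-response$(c,\pi^{-1}(c))$ for all $c\in\mathcal C\setminus\{\mathit{win}\}$.

A trace satisfying this model must start with $u_0$. By $\alpha$, it has no two adjacent Environment actions. By the added patterns, every Controller action other than $\mathit{win}$ is followed by an Environment action. Up to its first $\mathit{win}$, the trace is thus a compliant and obedient prefix of a play that satisfies $S$. Conversely, every such prefix satisfies the model.

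A compliant Environment has no choices here, so such a prefix exists iff Controller wins, that is, iff the machine accepts. ∎

## 6 Reactive Synthesis with Fewer Templates

Theorem 1 shows that the logarithmic factor in the exponent needs alternating patterns. We now show that EXPTIME-hardness does not need them, as long as response is available.

**Theorem 4.**

1. *For specifications without alternating patterns, realizability is EXPTIME-complete. With $n$ actions, it is decidable in time $2^{O(n)}$ but, for some $\varepsilon>0$, not in deterministic time $O(2^{\varepsilon n})$.*
2. *For specifications that also avoid the two templates response and succession, realizability is PSPACE-complete.*

*Proof of (1).* The upper bound is Theorem 1 with $a=0$. For the lower bounds, fix an alternating machine running on $\ell$ cells. By Proposition 1, it suffices to encode its acceptance, in polynomial time, by a specification with $O(\ell)$ actions and no alternating patterns.

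We first build a rule game that uses only flags: the states, the flags $\mathit{head}_i$, and a flag $(i,v)$ for each cell $i$ and symbol $v$. For each cell $i$ and transition $(s,v,s',v',\mu)$ with $1\le i+\mu\le\ell$, take the word
$$s^-\,\mathit{head}_i^-\,(i,v)^-\,(i,v')^+\,\mathit{head}_{i+\mu}^+\,(s')^+ .$$
For universal $s$, the words with the same $(i,s,v)$ form one rule. The other words are singleton rules. Add the Accept rule, and let $w_0$ raise the flags of the initial configuration. This game has size $O(\ell)$, and Controller wins it iff the machine accepts.

Apply the construction of Lemma 4. In the resulting set $S$, each action is the first argument of at most one pattern and the second argument of at most one.

For every alt-precedence$(p,q)\in S$, add a Controller action $q^\circ$ and Environment actions $\mathit{go}_q$ and $\mathit{check}_q$. Set
$$\pi(\mathit{go}_q)=\pi(\mathit{check}_q)=q,\qquad \mathrm{ans}(\mathit{go}_q)=\{q^\circ\},\qquad \mathrm{ans}(\mathit{check}_q)=\{\mathit{win}\},$$
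and redefine $\pi(\mathrm{echo}(q))=q^\circ$. This gives a new control graph, with models $\alpha'$ and $\gamma'$. Finally, add one Environment action $\mathit{idle}$ outside the graph.

The new assumption consists of $\alpha'$, precedence$(\mathit{win},\mathit{idle})$, and neg-succession$(\mathit{win},u)$ for all Environment actions $u\ne\mathit{idle}$. The new guarantee consists of $\gamma'$, existence$(\mathit{win})$ and, in place of each alt-precedence$(p,q)\in S$,
$$\text{precedence}(p,q),\qquad\text{response}(q^\circ,p),\qquad\text{neg-succession}(\mathit{check}_q,p).$$
There are $O(\ell)$ actions. To avoid losing, Environment must be compliant until the first $\mathit{win}$ and play $\mathit{idle}$ afterwards. From then on, $\gamma'$ does not restrict Controller.

Suppose Controller wins the old specification. It follows the old strategy, answering $\mathit{go}_q$ and $\mathit{check}_q$ as required. It reaches $\mathit{win}$ without violating $S$. It then plays, one by one, the first arguments $p$ of those patterns of $S$ for which $q^\circ\succ p$. This fulfils all response patterns.

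Each such $p$ has occurred before, so repeating it violates no precedence pattern. If $\mathit{check}_q$ was played, then the action $p$ paired with $q$ has occurred since the previous $q$, if any, and hence since the last $q^\circ$. So this $p$ is not repeated, and the neg-succession patterns hold as well. Controller wins the new specification.

Conversely, suppose Controller wins the new specification. Let Environment respect the assumption, and choose $\mathit{check}_q$ exactly when the $q$ just played violates alt-precedence$(p,q)$. Controller must be obedient until $\mathit{win}$, since a violation of obedience falsifies $\gamma'$ forever.

Suppose $\mathit{check}_q$ is played. If it follows the first $q$, then precedence$(p,q)$ is violated forever. Otherwise $q^\circ\succ p$ holds and $p$ is now prohibited, so the guarantee can never be met. Hence the winning strategy reaches $\mathit{win}$ without violating $S$ and without being checked. Deleting the factors $\mathit{go}_q\,q^\circ$ gives a winning strategy for the old specification. ∎

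*Proof of (2).* The states of Lemma 2 now consist of items 1, 2 and 4 only. Items 2 and 4 are monotone and change at most $2n+2$ times along a play. A path without repeated states therefore has at most $2(n+1)(2n+3)$ states. An attractor strategy repeats no state before it wins. So Controller wins iff it can win within polynomially many moves, which is decidable in alternating polynomial time, hence in PSPACE.

For hardness we encode the usual evaluation game of a quantified Boolean formula [19]. Let the formula have variables $\xi_1,\dots,\xi_k$, quantified in this order, and a nonempty set of clauses. Controller's actions are $\mathit{win}$, actions $v_1,\dots,v_{k+1}$, the clauses, and two actions $\lambda$ and $t_\lambda$ for each literal $\lambda$. We list Environment's actions as pairs $(\pi(u),\mathrm{ans}(u))$:

- the start action $(\mathit{win},\{v_1\})$;
- $(v_i,\{v_i,\xi_i,\neg\xi_i\})$ for existential $\xi_i$;
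- $(v_i,\{\xi_i\})$ and $(v_i,\{\neg\xi_i\})$ for universal $\xi_i$;
- $(\lambda,\{v_{i+1}\})$ and $(t_\lambda,\{\mathit{win}\})$ for $\lambda\in\{\xi_i,\neg\xi_i\}$;
- $(v_{k+1},\{\chi\})$ and $(\chi,\{\chi\}\cup\{t_\lambda:\lambda\in\chi\})$ for each clause $\chi$.

This is a control graph. Apply Lemma 3 with $S$ consisting of the patterns precedence$(\lambda,t_\lambda)$. The players choose literals in the order of the quantifiers, and Environment then chooses a clause. Controller can reach $\mathit{win}$ while respecting $S$ iff that clause contains a chosen literal. So the specification is realizable iff the formula is true. ∎

## 7 Conclusions

We have answered the optimality question of [7]. DECLARE realizability is EXPTIME-complete. For every density $d$, specifications with at most $n$ actions and $n\,d(n)$ patterns require, in the worst case, $2^{\Theta(n\log d(n))}$ time and controller states. The logarithmic factor comes from the alternating templates, which can use the order of last occurrences as a rewritable memory. Without them the exponent is linear, and without response and succession as well the problem is PSPACE-complete.

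Some questions remain. We have not optimized the constants in the exponents, and Theorem 4 does not classify every subset of the templates. Our reductions for realizability use a nonempty assumption, although one that Environment can always respect, so the case of an empty assumption is not settled here. On the practical side, it would be useful to test whether the shared state of Lemma 2 also speeds up the symbolic algorithm of [7].
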